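# A Note on Well-Posedness of the Sparse Inverse Scale Space Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Burger's theorem that the sparse inverse scale space flow has a unique solution, for an injective compact operator between Hilbert spaces and weights bounded away from zero. The proof needs only boundedness of the operator in place of compactness. Its one a priori estimate comes from Fermat's rule. Existence then follows from a single finite-dimensional least squares step, without approximating flows, maximal monotone operators or a termination argument.

Uniqueness holds for arbitrary positive weights, with no regularity in time assumed for the coefficients. An example shows that existence can fail if the positive weights are not bounded away from zero.

## 1. Introduction

Inverse scale space methods regularize an inverse problem by an evolution that starts at zero and gradually takes up information from the data (cf. [11, 4]). With an $\ell^1$-penalty they produce sparse reconstructions. This note concerns the basic well-posedness result for that case, due to Burger [2, Theorem 2.1].

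Let $A:X\to Y$ be a bounded linear operator with trivial nullspace between real Hilbert spaces, and let $(\phi_i)_{i\in\mathbb N}$ be an orthonormal basis of $X$. We write $a_i=A\phi_i$ and
$$B:\ell^2(\mathbb N)\to Y,\qquad Bc=\sum_i c_ia_i,$$
so that $B$ is bounded and injective, and $(B^*z)_i=\langle a_i,z\rangle$. For data $y\in Y$ and weights $w_i>0$, the *sparse inverse scale space flow* is
$$w_i\,s_i'(t)=\langle a_i,\,y-Bc(t)\rangle,\qquad s_i(t)\in\operatorname{sign}(c_i(t)),\qquad i\in\mathbb N,\tag{1.1}$$
where $\operatorname{sign}(x)=\{x/|x|\}$ for $x\ne0$ and $\operatorname{sign}(0)=[-1,1]$.

A *solution* on $[0,T)$ consists of a map $c:[0,T)\to\ell^2(\mathbb N)$ and locally absolutely continuous functions $s_i$ with $s_i(0)=0$, such that (1.1) holds for almost every $t$. We call it *strong* if (1.1) holds for every $t$, with $s_i'$ read as the right derivative.

The standing assumptions in [2] are that $A$ is compact and that
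$$w_i\ge\underline w>0\qquad\text{for all } i.\tag{1.2}$$
We never use compactness, and we use (1.2) only for existence. Under (1.2), the space $\ell^1_{\mathbf w}(\mathbb N)$ of sequences with $\sum_i w_i|c_i|<\infty$ is contained in $\ell^2(\mathbb N)$. Our uniqueness statement therefore covers the $\ell^1_{\mathbf w}$-valued solutions considered in [2].

The proof in [2] treats uniqueness, and refers to a priori estimates and weak convergence for existence. For related flows, existence has been obtained as a limit of Bregman iterations (cf. [3, 6]) and from the theory of maximal monotone operators (cf. [1, 7]). In finite dimensions it follows from the adaptive inverse scale space algorithm of Burger, Möller, Benning and Osher [5], which is the work closest to ours.

Several of our ingredients are borrowed. The least squares step is that of [5]. The use of monotonicity for uniqueness, and the observation that subgradients in the range of $B^*$ force sparsity, are from [2]. The integrated residual is the usual dual variable (cf. [3, 7]), and the orthogonality relation below is familiar from the least squares description of the flow (cf. [5, 10]). Our contribution is to derive this relation first, for every solution, and to show that a single step of [5] then gives global existence in infinite dimensions. No result of these papers is assumed.

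Section 2 contains the complete proof. In Section 3 we show that (1.2) cannot be omitted, and in Section 4 we compare the argument with earlier ones.

## 2. Existence and Uniqueness of the Flow

Consider any solution on $[0,T)$, with residual $r=y-Bc$. By continuity, $|s_i|\le1$ everywhere. At almost every $t>0$, all $s_i$ are differentiable and (1.1) holds. If $c_i(t)\neq0$ at such a time, then $s_i(t)=\pm1$ is an extreme value of $s_i$, so $s_i'(t)=0$. Hence $\langle Bc,r\rangle=\sum_i c_iw_is_i'=0$, which gives
$$\|r\|^2=\langle y,r\rangle\quad\text{and}\quad\|r\|\le\|y\|\qquad\text{almost everywhere.}\tag{2.1}$$

The residual is also measurable, since $Bc$ takes values in the closed span of the $a_i$ and each $\langle a_i,Bc\rangle$ is measurable by (1.1). We can therefore integrate it, and (1.1) yields
$$w_is_i(t)=\langle a_i,q(t)\rangle,\qquad\text{where}\quad q(t)=\int_0^t r(\tau)\,d\tau.\tag{2.2}$$
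If $T$ is finite, then $q(T)$ is defined as well, because $r$ is essentially bounded.

**Theorem 2.1.** *Let $A$ be bounded with trivial nullspace, let $y\in Y$, and let $w_i>0$ for all $i$.*

(i) *Any two solutions of (1.1) on $[0,T)$ have the same $s$ everywhere and the same $c$ almost everywhere. Two strong solutions coincide everywhere.*

(ii) *If (1.2) holds, there is a strong solution on $[0,\infty)$. For every $t$, the sequence $c(t)$ has finite support, and in particular lies in $\ell^1_{\mathbf w}(\mathbb N)$.*

*Proof.* (i) Mark the second solution by tildes. By (2.2) and the monotonicity of the sign, the Lipschitz function $q-\tilde q$ satisfies
$$\frac{d}{dt}\,\frac12\|q-\tilde q\|^2=-\langle q-\tilde q,\,B(c-\tilde c)\rangle=-\sum_i w_i(s_i-\tilde s_i)(c_i-\tilde c_i)\le0$$
almost everywhere. It vanishes at $t=0$, so $q=\tilde q$ and $s=\tilde s$. At any time where both solutions satisfy (1.1), subtraction gives $B^*B(c-\tilde c)=0$, and thus $c=\tilde c$.

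(ii) Let $T$ be the supremum of all $\tau\ge0$ for which a strong solution exists on $[0,\tau)$, the case $\tau=0$ being vacuous. By (i), these solutions combine to a strong solution on $[0,T)$. Suppose that $T<\infty$.

Formula (2.2) extends each $s_i$ to a Lipschitz function on $[0,T]$, with $|s_i(T)|\le1$. Since $B^*q(T)\in\ell^2(\mathbb N)$, assumption (1.2) gives $s_i(T)\to0$ as $i\to\infty$. Hence the set $I=\{i:|s_i(T)|=1\}$ is finite, and there is an $\varepsilon\in(0,1)$ such that $|s_i(T)|\le1-\varepsilon$ for all $i\notin I$.

Let $c^*$ minimize $\|y-Bc\|^2$ over the closed finite-dimensional cone
$$\{c:\ s_i(T)\,c_i\ge0\ \text{ for } i\in I,\quad c_i=0\ \text{ for } i\notin I\}.$$
A minimizer exists because injectivity of $B$ makes the functional coercive on this cone. Put $v_i=\langle a_i,y-Bc^*\rangle/w_i$. The $i$-th partial derivative of the functional at $c^*$ is $-2w_iv_i$, so minimality gives
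$$s_i(T)\,v_i\le0\quad\text{if } i\in I,\qquad\qquad v_i=0\quad\text{if } c_i^*\ne0.\tag{2.3}$$

By (1.2) the sequence $(v_i)$ is bounded. Choose $h>0$ with $h|v_i|\le\varepsilon$ for all $i$, and set
$$c(t)=c^*,\qquad s_i(t)=s_i(T)+(t-T)v_i\qquad\text{for } T\le t<T+h.$$
The differential equation in (1.1) holds by the definition of $v_i$. The sign condition holds as well:

- If $c_i^*\neq0$, then $v_i=0$ by (2.3), so $s_i$ stays equal to the sign of $c_i^*$.
- If $c_i^*=0$ and $i\in I$, then by (2.3) $s_i$ moves from $\pm1$ towards zero by at most $\varepsilon$, so $|s_i|\le1$.
- If $i\notin I$, then $c_i^*=0$ and $|s_i|\le(1-\varepsilon)+\varepsilon=1$.

We have constructed a strong solution on $[0,T+h)$, contrary to the choice of $T$. Therefore $T=\infty$.

Finally, (2.2) and (1.2) give $s_i(t)\to0$ as $i\to\infty$ for every $t$, so $c(t)$ has finite support. $\square$

## 3. The Lower Bound on the Weights

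The wording of [2, Theorem 2.1] mentions only positivity of the weights, since (1.2) is imposed in the introduction of that paper. The following example shows that positivity alone does not give existence, even for compact operators.

**Proposition 3.1.** *Let $e_0,e_1,e_2,\dots$ be orthonormal in $Y$, and let*
$$A\phi_i=\frac{e_0+e_i}{i},\qquad w_i=\frac1{i^2}\qquad(i\ge1),\qquad y=e_0.$$
*Then $A$ is compact with trivial nullspace, but (1.1) has no solution on $[0,T)$ for any $T>0$.*

*Proof.* The operator is compact because $\sum_i\|a_i\|^2<\infty$. The identity $\langle Bc,e_i\rangle=c_i/i$ for $i\ge1$ shows that $B$ is injective and that $y$ is not in its range.

Suppose there is a solution. By (2.2),
$$|\langle e_0+e_i,q(t)\rangle|=i\,w_i|s_i(t)|\le\frac1i.$$
Letting $i\to\infty$ gives $\langle y,q(t)\rangle=0$. By (2.1), this means $\int_0^t\|r\|^2\,d\tau=0$ for every $t<T$. Thus $Bc=y$ almost everywhere, a contradiction. $\square$

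The same argument applies if $c(t)$ is allowed to be any sequence for which $\sum_i c_i(t)a_i$ converges weakly in $Y$, since the derivation of (2.1) and (2.2) needs no more than that. The failure is therefore not caused by requiring $c(t)\in\ell^2(\mathbb N)$.

## 4. Direct Continuation vs. Earlier Proofs

We finally list what the argument of Section 2 saves compared with the other approaches known to us.

- **The original proof.** The uniqueness argument in [2] differentiates the squared norm of $(B^*)^{-1}(w_i(s_i-\tilde s_i))$, which is our $q-\tilde q$. It works with $(B^*)^{-1}$ and $(B^*B)^{-1}$. These operators are unbounded, so exchanging them with the time derivative needs justification. Defining $q$ as an integral removes both inverses, and (2.1) makes this possible for every solution.

- **Limits of Bregman iterations.** The approach of [3, 6] requires solvability of the discrete problems, estimates uniform in the step size, and a passage to the limit in the inclusion. Here no approximate solution is constructed.

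- **Maximal monotone operators.** The approach of [7] invokes the existence theorem [1, Théorème 3.1] for the dual variable. To recover $c$ in the present setting, one must also identify the normal cones of $\{q:|\langle a_i,q\rangle|\le w_i\text{ for all }i\}$. The natural way to do this uses the finite set $I$ and the gap $\varepsilon$. Section 2 shows that these already suffice to continue the flow, so the abstract existence theorem is not needed.

- **Exact integration in finite dimensions.** The algorithm of [5], which also supplies existence in [10], computes the successive times at which the active set changes (see also [8, 9] for related algorithms). It then has to be shown that these times do not accumulate, which is done by proving strict decrease of the residual and using the finite number of sign patterns. We take just one step, of any positive length, at the end of the maximal interval of existence. This needs no formula for the jump times, no strict decrease and no counting, which is why the proof applies directly to infinitely many coefficients.
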